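\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\xad}{x_{\alpha}^\delta}
\newcommand{\xads}{x_{\alpha^*}^\delta}
\newcommand{\xadb}{x_{\bar\alpha}^\delta}
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y_\delta}
\newcommand{\as}{\alpha^*}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\am}{\alpha_{\max}}
\newcommand{\tm}{{\tilde{\mu}}}
\newcommand{\MC}{{\rm MC}}
\newcommand{\pls}{\psi_{SL}}
\newcommand{\plr}{\psi_{SLR}}
\newcommand{\scp}[1]{\left\langle #1 \right\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short convergence proof for the simplified L-curve method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
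The simple-L method of Kindermann and Raik selects the Tikhonov regularization parameter without using the noise level. They proved convergence rates for nonzero solutions with a H\"older source condition and for noise satisfying a Muckenhoupt-type condition. The rates are of optimal order, up to smoothness index $1/2$, if the solution also satisfies a regularity condition. We give a short, self-contained proof of this theorem by comparison with the truncated singular value decomposition. The two errors of truncation are the left-hand sides of the noise condition and the regularity condition, and each condition removes one of them by a triangle inequality. Under the same hypotheses, the argument covers the simple-L ratio method for small noise. For smoothness indices below $1/2$, it also improves their rate in the absence of the regularity condition.
\end{abstract}

\section{Introduction}
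Among the rules that select a regularization parameter from the data alone, the L-curve criterion of Hansen and O'Leary \cite{Ha92,HaLe93} is particularly popular. Kindermann and Raik \cite{KiRa20} isolated the term that can make the curvature of the L-curve large and derived from it two new rules, the simple-L and simple-L ratio methods, for which they proved convergence rates.

The setting is a linear ill-posed equation
\[ Ax=y, \]
with a bounded operator $A:X\to Y$ between Hilbert spaces. Its minimal-norm solution $\xd$ is to be recovered from
\[ \yd=y+e,\qquad y=A\xd,\qquad \|e\|\le\delta, \]
where $\delta$ is unknown. By Bakushinskii's veto \cite{Ba84}, a rule that ignores $\delta$ cannot converge for every kind of noise. Convergence can be restored by restricting the noise through Muckenhoupt-type conditions, as shown by Kindermann and Neubauer \cite{KiNe08}, Neubauer \cite{Ne08}, and Kindermann \cite{Ki11}.

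The proof in \cite{KiRa20}, which is the only one we know for the simple-L method, belongs to this theory. It separates the functional into a part due to $y$ and a part due to $e$, and bounds each from above by a monotone function. Three propositions then bound these parts from below in terms of the stability and approximation errors of Tikhonov regularization. Finally, a general theorem from \cite{Ki11} converts the five estimates into an error bound.

In this article we reprove the main theorem of \cite{KiRa20} without that general theorem and without the stability and approximation errors of Tikhonov regularization. We observe that the simple-L functional $\pls$, evaluated at the noisy data, bounds the distance to the truncated singular value expansion. Hence
\[ \|\xad-\xd\|\le 3\pls(\alpha)+a+b, \]
where $\xad$ is the Tikhonov solution, $a$ is the norm of the discarded part of $\xd$, and $b$ is the propagated noise in the retained part. At the cost of a constant factor, the noise condition lets us delete $b$ from this bound, and the regularity condition lets us delete $a$. Under a source condition, the smaller of $a$ and $b$ is small for every $\alpha$, which gives the second, better rate of the theorem at once.

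Several ingredients are borrowed. The comparison of Tikhonov regularization with truncation is classical; see Hansen \cite{Ha87} and, in statistics, \cite{DFKU13}. A posteriori error bounds for heuristic rules go back to Hanke and Raus \cite{HaRa96}. Splitting the spectrum at $\alpha$ and comparing with an a priori parameter are standard in \cite{KiNe08,Ne08,Ki11}. For the first rate of the theorem we use the known fact that a small functional forces a small parameter; Lemma~\ref{lem:small} is the computation of \cite[Proposition~2]{KiRa20}, applied to noisy data as in \cite[Theorem~1]{KiRa19} and \cite[Lemma~6]{KPP18}. Our contribution is Proposition~\ref{prop:main} and its use. All estimates are proved below.

\subsection{The simple-L methods for Tikhonov regularization}
As in \cite{KiRa20}, we take $A$ to be compact for ease of notation (see Remark~\ref{rem:scope}). Let $(\sigma_i,u_i,v_i)$ be its singular system, so that $Au_i=\sigma_iv_i$, $\lambda_i:=\sigma_i^2>0$, and $(u_i)$ is an orthonormal basis of $N(A)^\perp$. The Tikhonov solution is
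\[ \xad=(A^*A+\alpha I)^{-1}A^*\yd,\qquad \alpha\in(0,\am). \]

\begin{definition}[\cite{KiRa20}]
The simple-L method chooses a minimizer $\as\in(0,\am)$ of $\pls\ge0$, where
\begin{equation}\label{psi}
\pls(\alpha)^2=-\frac{\alpha}{2}\,\frac{d}{d\alpha}\|\xad\|^2
=\sum_i\frac{\alpha\lambda_i}{(\alpha+\lambda_i)^3}|\scp{\yd,v_i}|^2 .
\end{equation}
The simple-L ratio method chooses a minimizer of $\plr(\alpha)=\pls(\alpha)/\|\xad\|$.
\end{definition}

Throughout, $\xd$ satisfies a H\"older source condition
\begin{equation}\label{source}
\xd=(A^*A)^\mu\omega,\qquad \omega\in X,\quad \mu>0,
\end{equation}
and $0<\delta\le\delta_0$ with an arbitrary fixed $\delta_0$. We set
\[ \tm=\min\{\mu,\tfrac12\},\qquad r=\delta^{\frac{2\tm}{2\tm+1}} . \]
For $\mu\le\frac12$, $r$ is the optimal order of convergence under \eqref{source}; see \cite{EnHaNe96}. We write $f\lesssim g$ if $f\le Cg$ with a constant that depends only on $A$, $\xd$, $\mu$, $\am$, $\delta_0$, and the constants in Definition~\ref{def:cond}. In particular, $C$ does not depend on $\alpha$, $\delta$, or $e$.

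\section{Convergence theory for Tikhonov regularization}
We work with the sequences
\[ \xd_i=\scp{\xd,u_i},\qquad \xi_i=\frac{\scp{e,v_i}}{\sigma_i},\qquad z_i=\frac{\scp{\yd,v_i}}{\sigma_i}=\xd_i+\xi_i, \]
and, for a given $\alpha$, with
\[ s_i=\frac{\lambda_i}{\alpha},\qquad w_i=\min\{s_i,s_i^{-1/2}\}\le1 . \]
Sequences are multiplied termwise, and $\|\cdot\|$ is their $\ell^2$-norm. We write $\|\cdot\|_-$ and $\|\cdot\|_+$ for this norm restricted to $\lambda_i\le\alpha$ and $\lambda_i\ge\alpha$, respectively. The two truncation errors are
\[ a=a(\alpha)=\|\xd\|_-,\qquad b=b(\alpha)=\|\xi\|_+ . \]
By \eqref{psi}, $\pls(\alpha)^2=\sum_i s_i^2(1+s_i)^{-3}|z_i|^2$. Since $w_i^2=s_i^2\max\{1,s_i\}^{-3}$ and $\max\{1,s_i\}\le1+s_i\le2\max\{1,s_i\}$, we have
\begin{equation}\label{equiv}
\pls(\alpha)\le\|wz\|\le3\pls(\alpha).
\end{equation}

\subsection{\boldmath Upper bounds for $\pls$}
Put $M=\|\lambda^{-\tm}\xd\|$. By \eqref{source}, $M\le\|A\|^{2(\mu-\tm)}\|\omega\|<\infty$.

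\begin{lemma}\label{lem:up}
For every $\alpha$,
\begin{equation}\label{up}
\max\{a,\|w\xd\|\}\le M\alpha^{\tm},\qquad \max\{b,\|w\xi\|\}\le\frac{\delta}{\sqrt\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
Both $w$ and the indicator of $\{s\le1\}$ are at most $s^{-\tm}$, because $0<\tm\le\frac12$. Both $w$ and the indicator of $\{s\ge1\}$ are at most $s^{1/2}$. Finally, $\|s^{-\tm}\xd\|=M\alpha^\tm$ and $\|s^{1/2}\xi\|\le\delta/\sqrt\alpha$.
\end{proof}

At the point $\ba=\frac12\am(\delta/\delta_0)^{2/(2\tm+1)}\in(0,\am)$, both right-hand sides in \eqref{up} are constant multiples of $r$. With \eqref{equiv} and $z=\xd+\xi$, this gives
\begin{equation}\label{apriori}
\pls(\ba)+a(\ba)+b(\ba)\lesssim r .
\end{equation}

\subsection{\boldmath Lower bounds for $\pls$}
The following two conditions are those of \cite{KiRa20}; they originate in \cite{KiNe08,Ki11}.

\begin{definition}\label{def:cond}
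The noise satisfies the Muckenhoupt-type condition $\MC_2$ if, with one constant $C_2$ for all errors $e$ considered and all $\alpha\in(0,\am)$,
\begin{equation}\label{MC}
\sum_{\lambda_i\ge\alpha}\frac{\alpha}{\lambda_i}|\scp{e,v_i}|^2\le C_2\sum_{\lambda_i\le\alpha}\frac{\lambda_i}{\alpha}|\scp{e,v_i}|^2 .
\end{equation}
The solution satisfies the regularity condition if, with one constant $D$ for all $\alpha\in(0,\am)$,
\begin{equation}\label{reg}
\sum_{\lambda_i\le\alpha}|\scp{\xd,u_i}|^2\le D\sum_{\lambda_i\ge\alpha}\frac{\alpha}{\lambda_i}|\scp{\xd,u_i}|^2 .
\end{equation}
\end{definition}

In our notation, \eqref{MC} (divided by $\alpha$) and \eqref{reg} read
\begin{equation}\label{conds}
b\le\sqrt{C_2}\,\|w\xi\|_-\qquad\text{and}\qquad a\le\sqrt{D}\,\|w\xd\|_+ .
\end{equation}

\begin{proposition}\label{prop:main}
For every $\alpha\in(0,\am)$,
\begin{align}
\|\xad-\xd\|&\le3\pls(\alpha)+a+b, \label{E0}\\
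\|\xad-\xd\|&\le(1+\sqrt{C_2})\,(3\pls(\alpha)+a)\qquad\text{if \eqref{MC} holds}, \label{Ea}\\
\|\xad-\xd\|&\le(1+\sqrt{D})\,(3\pls(\alpha)+b)\qquad\ \text{if \eqref{reg} holds}. \label{Eb}
\end{align}
\end{proposition}
\begin{proof}
The truncated expansion $\hat x=\sum_{\lambda_i>\alpha}z_iu_i$ satisfies $\|\hat x-\xd\|\le a+b$. The coefficients of $\xad$ are $s_iz_i/(1+s_i)$, so those of $\xad-\hat x$ are
\[ \frac{s_i}{1+s_i}\,z_i\quad\text{if }s_i\le1,\qquad -\frac{1}{1+s_i}\,z_i\quad\text{if }s_i>1 . \]
Each has modulus at most $w_i|z_i|$, and \eqref{E0} follows from \eqref{equiv}. Next, $z=\xd+\xi$ and $w\le1$ give
\[ \|w\xi\|_-\le\|wz\|+a,\qquad \|w\xd\|_+\le\|wz\|+b . \]
By \eqref{conds} and \eqref{equiv}, we therefore have $b\le\sqrt{C_2}(3\pls(\alpha)+a)$ under \eqref{MC}, and $a\le\sqrt D(3\pls(\alpha)+b)$ under \eqref{reg}. Insert these into \eqref{E0}.
\end{proof}

When \eqref{reg} is not available, we control $a$ through the size of $\alpha$.

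\begin{lemma}\label{lem:small}
If $\xd\ne0$, then $\sqrt\alpha\lesssim\pls(\alpha)+\delta$ for every $\alpha\in(0,\am)$.
\end{lemma}
\begin{proof}
Let $L=\am+\|A\|^2$. By \eqref{psi}, $\pls(\alpha)^2\ge\alpha\|A^*\yd\|^2/L^3$, so
\[ \sqrt\alpha\,\|A^*y\|\le\sqrt\alpha\,\|A^*\yd\|+\sqrt\alpha\,\|A\|\delta\le L^{3/2}\pls(\alpha)+L\delta . \]
Here $A^*y=A^*A\xd\ne0$, since $0\ne\xd\in N(A)^\perp$.
\end{proof}

We can now prove the main theorem of Kindermann and Raik.

\begin{theorem}[{\cite[Theorem~2]{KiRa20}}]\label{th:main}
Suppose that $\xd\ne0$ satisfies \eqref{source}, that the noise satisfies $\MC_2$, and that $0<\delta\le\delta_0$. If $\as$ minimizes $\pls$, then
\begin{equation}\label{rate1}
\|\xads-\xd\|\lesssim\delta^{\frac{2\tm}{2\tm+1}2\tm},\qquad \tm=\min\{\mu,\tfrac12\}.
\end{equation}
If $\xd$ also satisfies the regularity condition \eqref{reg}, then
\begin{equation}\label{rate2}
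\|\xads-\xd\|\lesssim\delta^{\frac{2\tm}{2\tm+1}} .
\end{equation}
\end{theorem}
\begin{proof}
By minimality and \eqref{apriori},
\begin{equation}\label{small}
\pls(\as)\le\pls(\ba)\lesssim r .
\end{equation}
Take $\alpha=\as$. Since $\delta\lesssim r$, Lemma~\ref{lem:small} gives $\as\lesssim r^2$, so $a\lesssim r^{2\tm}$ by \eqref{up}. Thus \eqref{Ea} bounds the error by a multiple of $r+r^{2\tm}\lesssim r^{2\tm}$, which is \eqref{rate1}.

Under \eqref{reg}, both \eqref{Ea} and \eqref{Eb} hold, so $\|\xads-\xd\|\lesssim r+\min\{a,b\}$. By \eqref{up},
\[ \min\{a,b\}^{2\tm+1}\le a\,b^{2\tm}\le M\delta^{2\tm}=Mr^{2\tm+1}, \]
and \eqref{rate2} follows.
\end{proof}

\begin{remark}\label{rem:only}
The only property of $\as$ used in the proof is $\pls(\as)\lesssim r$. The theorem therefore also holds for parameters that minimize $\pls$ up to a fixed factor, with constants depending on that factor. Conditions \eqref{MC} and \eqref{reg} are needed only at $\alpha=\as$.
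\end{remark}

\begin{remark}\label{rem:scope}
The bound $\delta\le\delta_0$ is implicit in \cite{KiRa20}. It cannot be omitted, because $\|\xad\|\ge\|A^*\yd\|/L$ grows linearly when a fixed error with $A^*e\neq0$ is scaled up.

Compactness of $A$ can be omitted. Let $A=W(A^*A)^{1/2}$ be the polar decomposition, and represent $A^*A$ on $N(A)^\perp$ as multiplication by a function $\lambda>0$ on an $L^2$-space. Let the functions $\xd$ and $\sqrt\lambda\,\xi$ represent the solution and $W^*e$. All sums, including those in Definition~\ref{def:cond}, become integrals, and the proofs are unchanged.
\end{remark}

\subsection{\boldmath Convergence for $\plr$}
Proposition~\ref{prop:main} holds for every $\alpha$, so the ratio method needs no separate error analysis.

\begin{theorem}[{\cite[Theorem~3]{KiRa20}}]\label{th:ratio}
For sufficiently small $\delta$, Theorem~\ref{th:main} remains true when $\as$ minimizes $\plr$ instead of $\pls$.
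\end{theorem}
\begin{proof}
By \eqref{E0} and \eqref{apriori}, $\|\xadb-\xd\|\lesssim r$, so $\|\xadb\|\ge\frac12\|\xd\|$ for small $\delta$. In particular, $A^*\yd\ne0$, and $\plr$ is defined for all $\alpha$. Minimality and \eqref{apriori} give $\plr(\as)\le\plr(\ba)\lesssim r$. By \eqref{Ea} and $a\le\|\xd\|$, we also have $\|\xads\|\lesssim1+\pls(\as)$. Hence
\[ \pls(\as)=\plr(\as)\,\|\xads\|\le Cr\,(1+\pls(\as)). \]
Once $Cr\le\frac12$, this implies $\pls(\as)\le2Cr$, and Remark~\ref{rem:only} applies.
\end{proof}

\subsection{An improved rate without the regularity condition}
The preceding proofs are complete. One further use of H\"older's inequality improves \eqref{rate1}.

\begin{theorem}\label{th:better}
Suppose that $\xd\ne0$ satisfies \eqref{source}, that the noise satisfies $\MC_2$, and that $0<\delta\le\delta_0$. If $\as$ minimizes $\pls$, or if $\as$ minimizes $\plr$ and $\delta$ is sufficiently small, then
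\[ \|\xads-\xd\|\lesssim\delta^{\frac{2\tm}{2\tm+1}\cdot\frac{3\tm}{\tm+1}} . \]
\end{theorem}
\begin{proof}
Take $\alpha=\as$ and $\theta=\tm/(\tm+1)\le\frac13$. For both rules we have shown that $\pls(\as)\lesssim r$, and hence $\as\lesssim r^2$ by Lemma~\ref{lem:small}. Since $r\lesssim r^{3\theta}$, it suffices by \eqref{Ea} to prove $a\lesssim r^{3\theta}$.

If $\as\le\ba$, then $a\le a(\ba)\lesssim r$. Otherwise \eqref{up} gives $\|w\xi\|\le\delta/\sqrt{\ba}\lesssim r$, and so
\[ \|\lambda\xd\|_-=\as\|w\xd\|_-\le\as\left(\|wz\|+\|w\xi\|\right)\lesssim r^3 . \]
H\"older's inequality, applied to $|\xd_i|=|\lambda_i\xd_i|^{\theta}\,|\lambda_i^{-\tm}\xd_i|^{1-\theta}$, yields
\[ a\le\|\lambda\xd\|_-^{\theta}\,M^{1-\theta}\lesssim r^{3\theta}. \qedhere \]
\end{proof}

\begin{remark}
The exponent in Theorem~\ref{th:better} is larger than that in \eqref{rate1} for $0<\mu<\frac12$, and the two agree for $\mu\ge\frac12$. For $\mu=\frac14$, for example, the rate improves from $\delta^{1/6}$ to $\delta^{1/5}$, while the optimal order is $\delta^{1/3}$.
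\end{remark}

\section{Conclusion}
The simple-L functional bounds the distance between the Tikhonov solution and the truncated singular value expansion, up to a factor of three. The Muckenhoupt-type condition removes one of the two truncation errors from the resulting error bound, and the regularity condition removes the other. For a nonzero solution with a H\"older source condition, this observation and elementary estimates give the convergence rates of Kindermann and Raik for both of their rules, under their hypotheses.

\end{document}
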